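\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{White noise limits for optimal control problems of forward-backward systems with controlled diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integrating a controlled diffusion coefficient against a measure-valued control gives a relaxed model whose value can differ from that of the Brownian strict problem. We show that this model, with its Stratonovich correction, is a limit of strict problems driven by coloured noise. The noises are Gaussian moving averages with nonnegative kernels, the coefficients are bounded and regular, the control domain is compact, and the controller reacts with a vanishing delay. For forward-backward systems in which the control is separated from the variable $z$, we give necessary and sufficient conditions on the noises for all values to converge to the relaxed ones. For fractional Brownian motion with $H\downarrow1/2$, these conditions hold exactly when the delay is large compared with $(H-1/2)^2$; hence the value can jump at $H=1/2$. They fail for rescaled wide-band noise, where chattering creates drifts along Lie brackets. For scalar recursive costs, we identify the limit in both cases without the separation. Finally, for separated $C^1$ data, an asymptotically optimal strict control satisfies a global maximum principle with first-order adjoint equations only.
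\end{abstract}

\section{Introduction}

This paper concerns the optimal control of the forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{strict}
\left\{
\begin{array}{ll}
dx_t^v=b(x_t^v,v_t)\,dt+\sigma(x_t^v,v_t)\,dB_t, & x_0^v=x_0,\\
dy_t^v=-f(x_t^v,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t, & y_T^v=\varphi(x_T^v).
\end{array}
\right.
\end{equation}
Here $W$ is a Brownian motion, and the noise acting on the state is coloured: formally, $\dot B_t=\int_{-\infty}^t\rho(t-s)\,dW_s$ with $\rho\ge0$. Mollified white noise, Ornstein--Uhlenbeck noise and fractional noise of index $H>1/2$ have this form.

A strict control $v$ takes its values in a compact set $U$, not necessarily convex, and at time $t$ it may use $W$ up to time $t-\eps$. We write $\nu=(\rho,\eps)$. The cost and the value are
\begin{equation}\label{cost}
J^\nu(v)=\E\Big[g(x_T^v)+h(y_0^v)+\int_0^Tl(x_t^v,y_t^v,z_t^v,v_t)\,dt\Big],\qquad V^\nu=\inf_vJ^\nu(v).
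\end{equation}

We ask what $V^\nu$ converges to when the noise becomes white and the delay vanishes. This is the question of Wong and Zakai \cite{WZ} for a control problem, and its answer decides which Brownian problem is the correct idealization. It has been studied by Kushner and Runggaldier \cite{KR}, Liptser, Runggaldier and Taksar \cite{LRT}, Pradhan, Selk and Y\"uksel \cite{PSY}, and Flandoli, Guatteri, Pappalettera and Tessitore \cite{FGPT}. In the results known to us, the control stays out of the term that becomes white. If it enters that term, it can oscillate on the time scales of the noise, and continuity of the state with respect to $B$ no longer controls the infimum. Some restriction on the information is also needed, since controlling the coefficient of a known rough signal is a degenerate problem (Diehl, Friz and Gassiat \cite{DFG}).

Our starting point is Bahlali \cite{B}. For $B=W$, he relaxes (\ref{strict}) as Ma and Yong \cite{MY} do, by integrating every coefficient, $\sigma$ included, against a probability measure $q_t$ on $U$. He asserts that the value is unchanged, and deduces a global maximum principle without a second-order adjoint equation. Both assertions are false for Brownian noise, because \cite[Lemma 14]{B} passes from stable convergence to convergence almost everywhere. See K. Bahlali, M. Mezerdi and B. Mezerdi \cite{BMM} and Remark \ref{jump} below. For Brownian noise one must average $\sigma\sigma^{\top}$ \cite{EHJ}, and the global principles are the second-order ones of Peng \cite{P90} and Hu \cite{Hu}.

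We show that the model of \cite{B} nevertheless answers our question. Write $\psi(\cdot,q)=\int_U\psi(\cdot,a)\,q(da)$, and let $\sigma_j$ be the columns of $\sigma$. With the Stratonovich correction, the model reads
\begin{equation}\label{relaxed}
\left\{
\begin{array}{ll}
dx_t^q=b^{S}(x_t^q,q_t)\,dt+\sigma(x_t^q,q_t)\,dW_t, & x_0^q=x_0,\\
dy_t^q=-f(x_t^q,y_t^q,z_t^q,q_t)\,dt+z_t^q\,dW_t, & y_T^q=\varphi(x_T^q),
\end{array}
\right.
\end{equation}
where $b^{S}(x,q)=b(x,q)+\frac12\sum_jD\sigma_j(x,q)\sigma_j(x,q)$. Let $\mathcal V$ be its value. All our results use the boundedness and regularity assumptions (H1), (H2) of Section 2.

The first result (Theorems \ref{nec} and \ref{suf}) holds in every dimension, when $f$ and $l$ are sums of a term without $v$ and a term without $z$. Let $\eps\to0$. Then $V^\nu\to\mathcal V$ for all such problems if and only if
\begin{equation}\label{three}
\int_0^\eps\rho\to1,\qquad\int_\eps^\infty\rho^2\to0,\qquad
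\sup_{\xi\in\R}\Big|\int_0^\eps\!\!\int_0^\eps\sin(\xi|r-r'|)\rho(r)\rho(r')\,dr\,dr'\Big|\to0.
\end{equation}
The first condition normalizes the noise, the second says that the controller cannot predict it, and the third that the controller cannot resonate with it. For fractional Brownian motion with $H\downarrow1/2$, they reduce to $(H-1/2)^2/\eps\to0$. The limit of the values is then $\mathcal V$, which can be strictly smaller than the value at $H=1/2$.

The third condition fails for every rescaled kernel $\vartheta^{-1}\rho_0(\cdot/\vartheta)$. Our second result (Theorems \ref{hjb} and \ref{explicit}) finds the limit without that condition and without separating $v$ from $z$, when $y$ is scalar, $\varphi$ is bounded and the cost is $\E y_0$. The limit solves a Bellman equation whose Hamiltonian is a minimal long-run average over chattering patterns. For fractional noise it becomes an infimum over measure-valued martingales. We do not identify these more general limits for vector-valued $y$.

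The third result (Theorem \ref{mp}) recovers the principle sought in \cite{B}. For separated $C^1$ data, under the first two conditions in (\ref{three}), a strict control which is asymptotically optimal minimizes a first-order Hamiltonian over the whole of $U$.

The main step is a Wong--Zakai estimate which is uniform over all measurable delayed controls. It shows that a strict control $v$ acts on the system as the relaxed control $\int\delta_{v_{t+r}}\rho(r)\,dr$, up to an explicit drift along Lie brackets. Several ingredients have precedents. Hairer and Li \cite{HL} proved that fractional noise with $H>1/2$ averages a rapidly oscillating coefficient linearly, and they too split the noise into a fresh part and a predictable part. Bracket corrections in uncontrolled Wong--Zakai limits are classical \cite{S}. Our pathwise remainder estimate follows Davie \cite{D}.

Section 2 defines the two models. Section 3 characterizes convergence to the relaxed one. Section 4 treats recursive costs, and Section 5 the maximum principle.

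We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $x_{s,t}=x_t-x_s$. Constants $C$ may depend on the coefficients and on $T$, but not on the noise or the control.

\section{Formulation of the problem}

Let $(W_t)_{t\in\R}$ be a $d$-dimensional Brownian motion, and let $\F_t$ be the augmented $\sigma$-field of its increments before time $t$. Let $U$ be a compact metric space and $x_0\in\R^n$. The variables $(x,y,z)$ lie in $\R^n\times\R^m\times\R^{m\times d}$. We always assume the following.

\begin{itemize}
\item[(H1)] $b,f,l$ are bounded, continuous, and Lipschitz in $(x,y,z)$ uniformly in the control. The maps $\varphi,g,h$ are Lipschitz.
\item[(H2)] $\sigma_j(x,a)=F(x)c_j(a)$, where the $c_j$ are continuous maps from $U$ into a separable Hilbert space $E$, and $F\in C_b^2(\R^n;\mathcal L(E,\R^n))$.
\end{itemize}

Assumption (H2) holds if $U$ is finite and $\sigma(\cdot,a)\in C_b^2$. It also holds if $U\subset\R^k$ and $\sigma\in C_b^\infty(\R^n\times\R^k)$: cut $\sigma$ off in $a$, take $E=H^s(\R^k)^d$ with $s>k/2$, and let $c_j(a)$ represent evaluation of the $j$-th component at $a$. The next assumption is used only where stated.

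\begin{itemize}
\item[(H3)] $f(x,y,z,a)-f(x,y,z,a')$ and $l(x,y,z,a)-l(x,y,z,a')$ do not depend on $z$.
\end{itemize}

We give $E\otimes E$ its Hilbert norm and set $G(x)(e\otimes e')=\big(DF(x)[F(x)e]\big)e'$. Each component of $G(x)$ is a sum of $n$ products of linear forms. Hence $G$ is bounded and Lipschitz with values in $\mathcal L(E\otimes E,\R^n)$.

\subsection{The strict control problem}

\begin{definition}
A noise is a pair $\nu=(\rho,\eps)$, where $0<\eps\le1$ and $\rho\ge0$ vanishes on $(-\infty,0]$, belongs to $L^2(\eps,\infty)$, and is a nonzero element of $L^\beta(0,\eps)$ for some $\beta>1$. The driving process is given by $B_{s,t}=\int_\R\big(\int_s^t\rho(u-\tau)du\big)dW_\tau$.

The set $\mathcal U_\eps$ of strict controls consists of the $U$-valued processes $(v_t)_{t\ge0}$ that are progressive for $(\F_{t-\eps})$.
\end{definition}

With a noise we associate
\begin{gather*}
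\lambda=\int_0^\eps\rho(r)dr,\qquad\mu(dr)=\lambda^{-1}\rho(r)\mathbf 1_{(0,\eps)}(r)\,dr,\qquad\kappa^2=\int_\eps^\infty\rho(r)^2dr,\\
\Lambda=\sup_{\xi\in\R}\Big|\iint\sin(\xi|r-r'|)\,\mu(dr)\mu(dr')\Big|,\qquad\Delta=\eps^{1/5}+\kappa+|\lambda-1|.
\end{gather*}
When $\eps\to0$, (\ref{three}) means that $\Delta\to0$ and $\Lambda\to0$. The part of $\dot B_t$ known to the controller is $\eta_t=\int_{-\infty}^{t-\eps}\rho(t-\tau)dW_\tau$, which has law $N(0,\kappa^2I_d)$. We use a progressive version of it.

To define the integral in (\ref{strict}), let $v\in\mathcal U_\eps$ and $0<r<\eps$. The process $v_{\cdot+r}$ is $(\F_\tau)$-progressive, so we can set
\[
M^r_{s,t}=\sum_j\int_s^tc_j(v_{\tau+r})\,dW^j_\tau,\qquad X^r_{s,t}=M^r_{s-r,t-r},\qquad X_{s,t}=\int X^r_{s,t}\,\mu(dr).
\]
Thus $X_{s,t}$ is an It\^o integral whose integrand is bounded by $C\mu([s-\tau,t-\tau])$. By H\"older's inequality, the square of this bound has integral $O(|t-s|^{2-1/\beta})$ for each fixed noise. Kolmogorov's criterion then shows that $X$ is H\"older continuous with an exponent greater than $1/2$. We define
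\begin{equation}\label{integral}
\int_0^t\sigma(x_s,v_s)\,dB_s=\lambda\int_0^tF(x_s)\,dX_s+\int_0^t\sigma(x_s,v_s)\eta_s\,ds,
\end{equation}
with a Young integral on the right. By the stochastic Fubini theorem, this is the ordinary integral of $\sigma(x_s,v_s)\dot B_s$ when $\rho\in L^2$. For step controls it is the Young integral against $B$.

By Young's theory \cite[Chapter 8]{FH}, the forward equation has a unique solution, which is adapted. Step 1 of the proof of Lemma \ref{wz} shows that it is square integrable. The backward equation then has a unique square integrable solution, and (\ref{cost}) is well defined. We shall use the stability estimate for Lipschitz backward equations with data $(\zeta,f)$ and $(\zeta',f')$ \cite{EPQ}:
\begin{equation}\label{bsde}
\sup_t\|y_t-y'_t\|_2^2+\E\int_0^T|z_t-z'_t|^2dt\le C\,\E\Big[|\zeta-\zeta'|^2+\int_0^T|(f-f')(t,y'_t,z'_t)|^2dt\Big].
\end{equation}

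\subsection{The relaxed model}

\begin{definition}
The set $\mathcal R$ of relaxed controls consists of the $(\F_t)$-progressive processes with values in the space $\mathbb P(U)$ of probability measures on $U$, with the weak topology. For $q\in\mathcal R$ and the solution of (\ref{relaxed}), we set
\[
\mathcal J(q)=\E\Big[g(x_T^q)+h(y_0^q)+\int_0^Tl(x_t^q,y_t^q,z_t^q,q_t)\,dt\Big],\qquad\mathcal V=\inf_{q\in\mathcal R}\mathcal J(q).
\]
The Brownian strict problem is the restriction to Dirac controls $q_t=\delta_{u_t}$.
\end{definition}

Conditioning on $\F_0$ shows that $\mathcal V$ is unchanged if one uses the natural filtration of $W$ on $[0,T]$, as in \cite{B}.

For $v\in\mathcal U_\eps$ we define
\begin{equation}\label{window}
q_t^v=\int\delta_{v_{t+r}}\,\mu(dr),\qquad
S_t^v=\sum_j\iint_{r<r'}c_j(v_{t+r})\otimes c_j(v_{t+r'})\,\mu(dr)\mu(dr').
\end{equation}
Because of the delay, these processes are $(\F_t)$-progressive; in particular $q^v\in\mathcal R$. Since $\mu$ has no atoms, the symmetric part of $S_t^v$ is $\frac12\sum_jc_j(q_t^v)\otimes c_j(q_t^v)$. If $A_t^v$ denotes the antisymmetric part, then
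\begin{align}
G(x)S_t^v&=\tfrac12\sum_jD\sigma_j(x,q_t^v)\sigma_j(x,q_t^v)+G(x)A_t^v,\label{split}\\
G(x)A_t^v&=\tfrac12\sum_j\iint_{r<r'}[\sigma_j(\cdot,v_{t+r}),\sigma_j(\cdot,v_{t+r'})](x)\,\mu(dr)\mu(dr'),\nonumber
\end{align}
where $[\phi,\psi]=D\psi\,\phi-D\phi\,\psi$. We call the system \emph{commutative} if $[\sigma_j(\cdot,a),\sigma_j(\cdot,a')]=0$ for all $j,a,a'$.

\section{Convergence to the relaxed model}

\subsection{Preliminary results}

In the estimates of this subsection, $\lambda\le2$, $\kappa\le1$ and $v\in\mathcal U_\eps$. Put
\[
\X_{s,t}=\int_s^tX_{s,u}\otimes dX_u,\qquad M_{s,t}=\int M^r_{s,t}\,\mu(dr)=\sum_j\int_s^tc_j(q^v_\tau)\,dW^j_\tau .
\]

\begin{lemma}\label{second}
For $p\ge2$, we have $\|X_{s,t}\|_p\le C_p(t-s)^{1/2}$ and $\|\X_{s,t}\|_p\le C_p(t-s)$. If $t-s\ge\eps$, then
\begin{equation}\label{level2}
\Big\|\X_{s,t}-\int_s^tM_{s,\tau}\otimes dM_\tau-\int_s^tS^v_\tau\,d\tau\Big\|_2\le C\sqrt{\eps(t-s)}.
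\end{equation}
\end{lemma}

\begin{proof}
The bound on $X$ follows from the Burkholder--Davis--Gundy (BDG) inequality for each $X^r$.

Let $r<r'$. The variable $X^{r'}_{s,\tau+r}$ is $\F_\tau$-measurable, so
\[
I^{r,r'}=\int_{s-r}^{t-r}X^{r'}_{s,\tau+r}\otimes dM^r_\tau
\]
is an It\^o integral. For a partition $(u_i)$ of $[s,t]$, consider
\[
\Sigma^-=\sum_iX^{r'}_{s,u_i}\otimes X^r_{u_i,u_{i+1}},\qquad\Sigma^+=\sum_iX^{r'}_{s,u_{i+1}}\otimes X^r_{u_i,u_{i+1}}.
\]
The first sum is adapted, and so is the second once the mesh is smaller than $r'-r$. Hence both tend to $I^{r,r'}$ in $L^2$. For every partition, $\|\Sigma^-\|_2\le C(t-s)$ by It\^o's isometry, and $\|\Sigma^+-\Sigma^-\|_2\le C(t-s)$ by the Cauchy--Schwarz inequality. Summation by parts gives
\[
\sum_iX^r_{s,u_i}\otimes X^{r'}_{u_i,u_{i+1}}=X^r_{s,t}\otimes X^{r'}_{s,t}-(\Sigma^+)^{\top}.
\]
We integrate in $(r,r')$. The diagonal is $\mu\otimes\mu$-negligible, so dominated convergence identifies the limit of the Riemann sums of $\X_{s,t}$:
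\begin{equation}\label{identity}
\X_{s,t}=\iint_{r<r'}\Big(I^{r,r'}-(I^{r,r'})^{\top}+X^r_{s,t}\otimes X^{r'}_{s,t}\Big)\mu(dr)\mu(dr').
\end{equation}
The bound on $\X$ now follows from the BDG inequality.

Let $t-s\ge\eps$. We have $\|X^r_{s,t}-M^r_{s,t}\|_4\le C\sqrt\eps$. Next, compare $I^{r,r'}$ with $\int_s^tM^{r'}_{s,\tau}\otimes dM^r_\tau$. On $[s,t-r]$ the integrands differ by $O(\sqrt\eps)$ in $L^2$. The two remaining intervals have length at most $\eps$, and there the integrands are $O(\sqrt{t-s})$. Therefore, up to $O(\sqrt{\eps(t-s)})$ in $L^2$, the integrand of (\ref{identity}) equals
\[
\int_s^tM^{r'}_{s,\tau}\otimes dM^r_\tau-\Big(\int_s^tM^{r'}_{s,\tau}\otimes dM^r_\tau\Big)^{\top}+M^r_{s,t}\otimes M^{r'}_{s,t}.
\]
By It\^o's product rule, this is
\[
\int_s^tM^{r'}_{s,\tau}\otimes dM^r_\tau+\int_s^tM^r_{s,\tau}\otimes dM^{r'}_\tau+\sum_j\int_s^tc_j(v_{\tau+r})\otimes c_j(v_{\tau+r'})\,d\tau .
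\]
Integration over $r<r'$ gives (\ref{level2}).
\end{proof}

\medskip
Let $\hat x$ solve the It\^o equation
\begin{equation}\label{hat}
d\hat x_t=\big[b(\hat x_t,v_t)+G(\hat x_t)S^v_t\big]dt+\sigma(\hat x_t,q^v_t)\,dW_t,\qquad\hat x_0=x_0.
\end{equation}
Define $(\hat y,\hat z)$ and $\hat J(v)$ by the backward equation of (\ref{strict}) and by (\ref{cost}), with $\hat x$ in place of $x^v$. For two controlled systems, call \emph{distance} the sum of $\sup_t\|x_t-x'_t\|_2$, $\sup_t\|y_t-y'_t\|_2$, $(\E\int_0^T|z_t-z'_t|^2dt)^{1/2}$ and the absolute difference of the costs.

\begin{lemma}[Uniform Wong--Zakai estimate]\label{wz}
For every $v\in\mathcal U_\eps$, the distance between $(x^v,y^v,z^v,J^\nu(v))$ and $(\hat x,\hat y,\hat z,\hat J(v))$ is at most $C\Delta$.
\end{lemma}

\begin{proof}
Write $x=x^v$ and $K_t=\int_0^t[b(x_s,v_s)+\sigma(x_s,v_s)\eta_s]ds$.

\emph{Step 1: a local expansion.} Kolmogorov's criterion for rough paths \cite[Theorem 3.1]{FH} turns the moment bounds of Lemma \ref{second} into H\"older bounds of any order below $1/2$. For $K$ we use H\"older's inequality and $\eta\in L^{15}(0,T)$. We obtain a random variable $N\ge1$, with $\|N\|_p\le C_p$ for all $p$, such that
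\[
|X_{s,t}|\le w,\qquad|\X_{s,t}|+|K_{s,t}|\le w^2,\qquad\text{where }w=w(t-s)=N(t-s)^{7/15}.
\]
Let $R_{s,t}=x_{s,t}-K_{s,t}-\lambda F(x_s)X_{s,t}-\lambda^2G(x_s)\X_{s,t}$. We claim that $|R_{s,t}|\le Cw^3$.

Since $\X_{s,t}=\X_{s,u}+\X_{u,t}+X_{s,u}\otimes X_{u,t}$, we have
\begin{align*}
R_{s,t}-R_{s,u}-R_{u,t}={}&\lambda\big(F(x_u)-F(x_s)-DF(x_s)[\lambda F(x_s)X_{s,u}]\big)X_{u,t}\\
&+\lambda^2\big(G(x_u)-G(x_s)\big)\X_{u,t}.
\end{align*}
Suppose that $w\le1$. As $|x_{s,u}-\lambda F(x_s)X_{s,u}|\le Cw^2+|R_{s,u}|$, the right side is bounded by $Cw^3+Cw|R_{s,u}|$. Taking for $u$ the midpoint, we see that $\Theta(\tau)=\sup_s|R_{s,s+\tau}|$ satisfies
\[
\Theta(\tau)\le(2+Cw(\tau))\,\Theta(\tau/2)+Cw(\tau)^3.
\]
The paths $x$ and $X$ are H\"older of order greater than $1/2$, so Young's estimate gives $\Theta(\tau)=o(\tau)$ almost surely. We iterate the inequality. The product $\prod_k(1+Cw(2^{-k}\tau))$ is bounded and $\sum_k2^{k}2^{-7k/5}<\infty$, whence $\Theta(\tau)\le Cw(\tau)^3$.

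If $w>1$, divide $[s,t]$ into at most $2w^{15/7}\le2w^3$ intervals to which the previous case applies. On each of them $x$ moves by at most $C$, and the claim follows. In particular,
\[
\|R_{s,t}\|_4\le C(t-s)^{7/5},\qquad\|x_{s,t}\|_4\le C(t-s)^{1/2}.
\]
This step applies to any noise, with constants depending on $\lambda$ and $\kappa$.

\emph{Step 2: summation.} If $t<\sqrt\eps$, then $\|x_t-\hat x_t\|_2\le C\eps^{1/4}$. Otherwise, divide $[0,t]$ into equal intervals $[t_i,t_{i+1}]$ of length $\ell\in[\sqrt\eps,2\sqrt\eps]$ and add the local expansions. All errors below are in $L^2$.

The remainders contribute $O(\ell^{2/5})=O(\eps^{1/5})$.

We have $X_{s,t}=M_{s,t}+Y_s-Y_t$, where $Y_t=\int M^r_{t-r,t}\,\mu(dr)$ and $\|Y_t\|_4\le C\sqrt\eps$. By summation by parts, $\sum_iF(x_{t_i})(Y_{t_i}-Y_{t_{i+1}})=O(\sqrt{\eps/\ell})$. It\^o's isometry then gives
\[
\sum_iF(x_{t_i})X_{t_i,t_{i+1}}=\int_0^t\sigma(x_\tau,q^v_\tau)\,dW_\tau+O\big(\sqrt{\eps/\ell}+\sqrt\ell\big).
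\]
The variables $G(x_{t_i})\int_{t_i}^{t_{i+1}}M_{t_i,\tau}\otimes dM_\tau$ are martingale differences of size $O(\ell)$, so their sum is $O(\sqrt\ell)$. By (\ref{level2}),
\[
\sum_iG(x_{t_i})\X_{t_i,t_{i+1}}=\int_0^tG(x_\tau)S^v_\tau\,d\tau+O\big(\sqrt{\eps/\ell}+\sqrt\ell\big).
\]
Dropping $\eta$ from $K$ costs $O(\kappa)$, and replacing $\lambda$ by $1$ costs $O(|\lambda-1|)$. So $x$ satisfies the integral form of (\ref{hat}) up to $O(\Delta)$, uniformly in $t$. Gronwall's lemma gives $\sup_t\|x_t-\hat x_t\|_2\le C\Delta$. The rest follows from (\ref{bsde}) and (H1).
\end{proof}

\begin{lemma}\label{area}
For $s<t$, we have $\big|\int_s^tA^v_\tau d\tau\big|\le C(\Lambda(t-s)+\eps)$. Consequently,
\[
\Pi(v):=\sup_{t\le T}\Big\|\int_0^tG(\hat x_\tau)A^v_\tau\,d\tau\Big\|_2\le C(\Lambda+\eps^{1/4}).
\]
For a commutative system, $\Pi(v)=0$.
\end{lemma}

\begin{proof}
Let $e_j=c_j(v)\mathbf 1_{[s,t]}$, with Fourier transform $\widetilde e_j$. Up to $O(\eps)$, the integral of $A^v$ over $[s,t]$ equals
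\[
\frac12\sum_j\iint_{r<r'}\int_\R\big(e_j(\tau+r)\otimes e_j(\tau+r')-e_j(\tau+r')\otimes e_j(\tau+r)\big)d\tau\,\mu(dr)\mu(dr').
\]
By Plancherel's formula, this is
\[
\frac{-\mathrm i}{2\pi}\sum_j\int_\R\widetilde e_j(\xi)\otimes\overline{\widetilde e_j(\xi)}\iint_{r<r'}\sin(\xi(r'-r))\,\mu(dr)\mu(dr')\,d\xi .
\]
Its norm is at most $\frac\Lambda2\sum_j\int|e_j|^2\le C\Lambda(t-s)$. Freezing $G(\hat x)$ on intervals of length $\sqrt\eps$ gives the bound on $\Pi(v)$. The last assertion follows from the bracket formula after (\ref{split}).
\end{proof}

\begin{lemma}\label{stab}
Under (H3), the distance between the strict system controlled by $v$ and the relaxed system controlled by $q^v$ is at most $C(\Delta+\Pi(v))$.
\end{lemma}

\begin{proof}
Let $\zeta=(\hat x,\hat y)$. Since the coefficients are bounded and $\E\int_0^T|\hat z|^2dt\le C$, we have $\E\int_r^T|\zeta_\tau-\zeta_{\tau-r}|^2d\tau\le Cr$. Let $\psi(x,y,a)$ be bounded and uniformly Lipschitz in $(x,y)$. From
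\[
\int_0^t\psi(\zeta_\tau,q^v_\tau)\,d\tau=\int\mu(dr)\int_r^{t+r}\psi(\zeta_{\tau-r},v_\tau)\,d\tau,
\]
we deduce that the adapted process $\Xi^\psi_t=\int_0^t[\psi(\zeta_\tau,v_\tau)-\psi(\zeta_\tau,q^v_\tau)]d\tau$ satisfies $\sup_t\|\Xi^\psi_t\|_2\le C\sqrt\eps$.

By (\ref{split}), $\hat x$ solves the forward equation of (\ref{relaxed}) for $q^v$, up to the term $\Xi^b_t+\int_0^tG(\hat x)A^vd\tau$. Hence $\sup_t\|\hat x_t-x_t^{q^v}\|_2\le C(\sqrt\eps+\Pi(v))$.

Now take $\psi(x,y,a)=f(x,y,0,a)$. By (H3), the pair $(\hat y+\Xi^\psi,\hat z)$ solves the backward equation with terminal value $\varphi(\hat x_T)+\Xi^\psi_T$ and generator $f(\hat x_t,y-\Xi^\psi_t,z,q^v_t)$. So (\ref{bsde}) gives the same bound for $y$ and $z$. The cost is treated with $\psi=l(x,y,0,a)$. We conclude by Lemma \ref{wz}.
\end{proof}

\medskip
The next lemma replaces \cite[Lemma 14]{B}. Stable convergence does become pointwise after convolution with an integrable kernel.

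\begin{lemma}[Chattering]\label{chat}
Let $(\nu_i)$ be noises with $\eps_i\to0$, and let $q\in\mathcal R$. There are $v^i\in\mathcal U_{\eps_i}$ such that $q^{v^i}\to q$ and $A^{v^i}\to0$ in measure on $[0,T]\times\Omega$.
\end{lemma}

\begin{proof}
Extend $q$ by a constant outside $[0,T]$. Project it on a finite net $\{a_1,\dots,a_N\}$ of $U$, and replace it on $[k\ell,(k+1)\ell)$ by its mean over $[(k-2)\ell,(k-1)\ell]$. The result tends to $q$ in measure when $\ell\to0$ and the net is then refined. By a diagonal argument, we may assume that $q$ has this form.

Fix $i$ with $\eps_i\le\ell$. Cut each interval $[k\ell,(k+1)\ell)$ into $L$ equal pieces. On each piece, use $a_1,\dots,a_N$ in turn, for the fractions of time given by $q$. This defines $v^L\in\mathcal U_{\eps_i}$. As $L\to\infty$, on every sample path, $\mathbf 1_{\{v^L=a\}}\to q(\{a\})$ weakly-$*$ in $L^\infty(\R_+)$. The tensor products of two such functions converge weakly-$*$ in $L^\infty(\R_+^2)$. Since $\mu_i$ has a density, for every $t$,
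\[
q_t^{v^L}\to\int q_{t+r}\,\mu_i(dr),\qquad S_t^{v^L}\to\sum_j\iint_{r<r'}c_j(q_{t+r})\otimes c_j(q_{t+r'})\,\mu_i(dr)\mu_i(dr').
\]
Unless $t$ is within $\eps_i$ of $\ell\mathbb Z$, the first limit is $q_t$ and the second is symmetric. It suffices to choose $L=L_i$ large enough.
\end{proof}

\subsection{Necessary conditions for convergence}

\begin{theorem}[Necessary conditions]\label{nec}
Let $(\nu_i)$ be noises with $\eps_i\to0$. If $V^{\nu_i}\to\mathcal V$ for every problem satisfying (H1)--(H3), then $\kappa_i\to0$, $\lambda_i\to1$ and $\Lambda_i\to0$.
\end{theorem}

\begin{proof}
We use three problems with $T=1$, $x_0=0$ and $b=f=l=h=\varphi=0$, driven by the first component of the noise.

i) Take $U=[-1,1]$, $\sigma=a$ and $g(x)=x$. Then $\mathcal V=0$ and $J^\nu(v)=\E\int_0^1v_t\eta_tdt$. The control $-\operatorname{sign}\eta_t$ is admissible, so $V^\nu=-\kappa\sqrt{2/\pi}$. Hence $\kappa_i\to0$.

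ii) Take $\sigma=1$ and $g(x)=|x|$. Then $\mathcal V=\sqrt{2/\pi}$, while $x_1=\lambda(W_{0,1}+O(\sqrt\eps))+O(\kappa)$ in $L^2$. Hence $\lambda_i\to1$.

iii) Suppose that $\Lambda_i\ge\Lambda_0>0$ along a subsequence. Choose $R$ with $R^{-2}<\Lambda_0/4$ and put $\psi(s)=R\sin(s/R)$. Let $U$ be the closed unit disc of $E=\R^2$, with $c_1(a)=a$, and on $\R^3$ let
\[
\sigma(x,a)=\big(a_1,\ a_2,\ \psi(x_1)a_2-\psi(x_2)a_1\big),\qquad g(x)=x_3.
\]
Then $G(x)S=(0,0,\psi'(x_1)S_{12}-\psi'(x_2)S_{21})$. In both (\ref{relaxed}) and (\ref{hat}), the first two coordinates are martingales of variance at most $1$, so that $\E|\psi'(x_k)-1|\le R^{-2}/2$ for $k=1,2$. The entries of $S$ are at most $1/2$ in modulus. In the relaxed model $S$ is symmetric, and therefore $\mathcal V\ge-R^{-2}/2$.

For the rotating control $v_t=(\cos\xi t,\sin\xi t)$, we have
\[
S^v_{12}-S^v_{21}=\frac12\iint\sin(\xi|r-r'|)\,\mu_i(dr)\mu_i(dr').
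\]
This is odd in $\xi$, so some $\xi_i$ makes it at most $-\Lambda_0/4$. Then $\hat J(v)\le-\Lambda_0/4+R^{-2}/2$. By i), ii) and Lemma \ref{wz}, along the subsequence,
\[
\limsup V^{\nu_i}\le-\Lambda_0/4+R^{-2}/2<-R^{-2}/2\le\mathcal V,
\]
which is a contradiction.
\end{proof}

\subsection{Sufficient conditions for convergence}

\begin{theorem}[Sufficient conditions]\label{suf}
Assume (H1)--(H3), and let $(\nu_i)$ be noises with $\Delta_i\to0$.

i) For every $q\in\mathcal R$, there are strict controls $v^i\in\mathcal U_{\eps_i}$ whose trajectories and costs converge to those of $q$. In particular, $\limsup V^{\nu_i}\le\mathcal V$.

ii) For large $i$ and every $v\in\mathcal U_{\eps_i}$, the trajectory and cost of $v$ are within distance $C(\Delta_i+\Lambda_i)$ of those of $q^v$. For a commutative system the bound is $C\Delta_i$.

iii) If $\Lambda_i\to0$, or if the system is commutative, then $V^{\nu_i}\to\mathcal V$.
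\end{theorem}

\begin{proof}
Take $v^i$ from Lemma \ref{chat}. The processes $A^{v^i}$ are bounded, so $\Pi(v^i)\to0$. By Lemma \ref{stab}, the distance between the systems controlled by $v^i$ and by $q^{v^i}$ tends to zero. Evaluate $b^S,\sigma,f,l$ along the trajectory of $q$. By dominated convergence, their values at $q^{v^i}$ tend to their values at $q$ in $L^2([0,T]\times\Omega)$. Gronwall's lemma and (\ref{bsde}) give i).

Assertion ii) combines Lemmas \ref{area} and \ref{stab}. Under the hypothesis of iii), it yields $J^{\nu_i}(v)\ge\mathcal V-o(1)$ uniformly in $v$. Together with i), this proves iii).
\end{proof}

\medskip
Let $\alpha=H-1/2\in(0,1/2)$. The standard fractional Brownian motion of index $H$ corresponds to $\rho(r)=C_H\,\alpha r^{\alpha-1}$, where the normalizing constant $C_H$ tends to $1$ as $H\downarrow1/2$ \cite{MV}.

\begin{corollary}[Fractional noise]\label{fbm}
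Let $B$ be a fractional Brownian motion, and let $H\downarrow1/2$ and $\eps\to0$. Then $V^\nu\to\mathcal V$ for all problems satisfying (H1)--(H3) if and only if $(H-1/2)^2/\eps\to0$.
\end{corollary}

\begin{proof}
We have $\lambda=C_H\eps^\alpha$ and $\kappa^2=\lambda^2\alpha^2/((1-2\alpha)\eps)$. If $\Delta\to0$, then $\alpha^2/\eps\to0$. Conversely, if $\alpha^2/\eps\to0$, then eventually $\alpha^{2\alpha}\le\eps^\alpha\le1$, so that $\lambda\to1$ and $\kappa\to0$.

It remains to prove that $\Lambda\to0$. The density $\mu'$ of $\mu$ is nonincreasing on $(0,\infty)$, and $r\mu'(r)\le\alpha$. Under $\mu\otimes\mu$, the variable $|r-r'|$ has the density $\phi(u)=2\int\mu'(r+u)\mu(dr)$. This is nonincreasing too, and $u\phi(u)\le2\alpha$. By the alternating series bound, for $\xi>0$,
\[
0\le\int_0^\infty\sin(\xi u)\phi(u)\,du\le\int_0^{\pi/\xi}\xi u\,\phi(u)\,du\le2\pi\alpha .
\]
Hence $\Lambda\le2\pi\alpha$, and Theorems \ref{nec} and \ref{suf} apply.
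\end{proof}

\begin{remark}\label{jump}\normalfont
Let $U=\{-1,1\}$, $\sigma=a$, $g(x)=\sqrt{1+x^2}$, and let the other data vanish. In the Brownian strict problem the state is always a Brownian motion, so every control $u$ is optimal and costs $\E g(W_{0,T})>1$. But $V^\nu\to\mathcal V=1$ whenever $\Delta\to0$. Thus the value jumps at $H=1/2$. Moreover, the first-order adjoint equation gives $P_t=u_t\,\E[g''(x_T)\mid\F_t]$. So $u_t$ strictly maximizes the Hamiltonian $P_ta$, contrary to \cite[Theorem 19]{B}.
\end{remark}

\begin{remark}\label{wide}\normalfont
A wide-band noise has the kernel $\rho=\vartheta^{-1}\rho_0(\cdot/\vartheta)$, where $\rho_0\in L^2$ is a probability density and $\vartheta\to0$. We have $\Delta\to0$ if, for instance, $\rho_0$ is supported in $[0,1]$ and $\eps=\vartheta$, or if $\rho_0(r)=e^{-r}$ and $\eps=\vartheta\log(1/\vartheta)$. Whenever $\Delta\to0$, the measure $\mu$ dilated by $1/\vartheta$ tends to $\rho_0(r)dr$ in total variation. Now $\Lambda$ is invariant under dilations and the sine transform is injective. So $\Lambda$ has a positive limit, and convergence to $\mathcal V$ fails for some problem. By the proof of Theorem \ref{nec}, it fails even with $U$ convex and $\sigma$ linear in the control.
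\end{remark}

\section{The limit problem for recursive costs}

In this section (H3) is dropped and $\Lambda$ is arbitrary. In addition to (H1) and (H2), we assume that
\begin{equation}\label{scalar}
m=1,\qquad g=l=0,\qquad h(y)=y,\qquad\varphi\text{ is bounded.}
\end{equation}

\subsection{The Bellman equation}

For $\zeta=(x,y,p,\Gamma)$, with $p\in\R^n$ and $\Gamma$ a symmetric matrix, and for $q,\pi\in\mathbb P(U)$, put
\begin{align*}
\Phi(\zeta;q,\pi)={}&p\cdot b(x,\pi)+f\big(x,y,p^{\top}\sigma(x,q),\pi\big)\\
&+\tfrac12\sum_j\big(p\cdot D\sigma_j(x,q)\sigma_j(x,q)+\sigma_j(x,q)\cdot\Gamma\sigma_j(x,q)\big).
\end{align*}
A \emph{pattern} is a deterministic measurable map $\gamma:\R_+\to U$. With $q^\gamma$ and $A^\gamma$ defined from (\ref{window}), let
\[
L^\gamma_t(\zeta)=\Phi(\zeta;q^\gamma_t,\delta_{\gamma_t})+p\cdot G(x)A^\gamma_t,\qquad e_\ell(\zeta)=\inf_\gamma\int_0^\ell L^\gamma_t(\zeta)\,dt .
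\]
Splitting a pattern gives $e_{\ell+\ell'}\ge e_\ell+e_{\ell'}$. Hence the limit
\[
\mathbf H^\mu(\zeta)=\lim_{\ell\to\infty}e_\ell(\zeta)/\ell
\]
exists, for any absolutely continuous probability measure $\mu$ on $\R_+$. If $\mu$ is carried by $(0,\eps)$, concatenation gives $e_{\ell+\ell'}\le e_\ell+e_{\ell'}+C_\zeta\eps$, with $C_\zeta$ locally bounded. It follows that
\begin{equation}\label{finite}
e_\ell(\zeta)\le\ell\,\mathbf H^\mu(\zeta)\le e_\ell(\zeta)+C_\zeta\eps .
\end{equation}
The functions $\mathbf H^\mu$ are locally bounded and locally Lipschitz, uniformly in $\mu$. So every sequence of them has a locally uniformly convergent subsequence, and the next theorem describes all limit points of the values.

\begin{theorem}\label{hjb}
Assume (H1), (H2) and (\ref{scalar}). Let $\Delta_i\to0$ and $\mathbf H^{\mu_i}\to\mathbf H$ pointwise. Then $V^{\nu_i}\to w(0,x_0)$, where $w$ is the unique bounded continuous viscosity solution of
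\begin{equation}\label{pde}
\partial_tw+\mathbf H(x,w,Dw,D^2w)=0,\qquad w(T,\cdot)=\varphi .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{wz}, we may replace $V^\nu$ by $\inf_v\hat J(v)$. Choose $\ell=T/N$, depending on $i$, with $\ell\to0$ and $\eps/\ell\to0$, and put $t_k=k\ell$.

\emph{Step 1: blocks.} A block control on $[t_k,t_{k+1})$ is a $U$-valued process $v^k$ on $[t_k,t_{k+1}+\eps]$ that is progressive for $(\F_{t_k\vee(t-\eps)})$. In the block problem, one chooses the $v^k$ separately. On $[t_k,t_{k+1})$ one uses $(v^k,q^{v^k},S^{v^k})$ in (\ref{hat}) and in the backward equation.

Every $v\in\mathcal U_\eps$ defines block controls with the same cost. Conversely, given block controls, set $v=v^k$ on $[t_k+\eps,t_{k+1}+\eps)$ and let $v$ be constant elsewhere. Then $v\in\mathcal U_\eps$, and the two systems have the same coefficients outside a set of times of measure $N\eps$. As the coefficients are bounded, the two values differ by at most $C\sqrt{\eps/\ell}$.

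\emph{Step 2: dynamic programming.} Let $\psi$ be bounded and Lipschitz. Consider the system on $[0,\ell]$ with $\hat x_0=x$ and $\hat y_\ell=\psi(\hat x_\ell)$. Let $\mathcal T\psi(x)$ be the infimum of $\hat y_0$ over the block controls which depend only on the increments of $W$ after time $0$. By (\ref{bsde}), $\hat y_0$ is Lipschitz in $x$ uniformly in the control, so $\mathcal T\psi$ is bounded and Lipschitz. By the comparison theorem for scalar backward equations \cite{EPQ}, $\mathcal T$ is monotone.

For any block controls, conditioning on $\F_{t_k}$ and backward induction give $\hat y_{t_k}\ge\mathcal T^{N-k}\varphi(\hat x_{t_k})$. To approach equality, take a fine countable partition of $\R^n$. On the $k$-th block, use a control which is nearly optimal for a fixed point of the cell containing $\hat x_{t_k}$. The block value is therefore $\mathcal T^N\varphi(x_0)$. The same representation, with the boundedness of the coefficients, gives
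\begin{equation}\label{terminal}
\sup_x|\mathcal T^k\varphi(x)-\varphi(x)|\le C\sqrt{k\ell},\qquad k\le N.
\end{equation}

\emph{Step 3: consistency.} Let $\psi\in C_b^3$, and put $Y=\hat y-\psi(\hat x)$ and $Z=\hat z-D\psi(\hat x)^{\top}\sigma(\hat x,q^v)$. By It\^o's formula, $Y$ has a bounded drift and martingale part $\int Z\,dW$, and $Y_\ell=0$. Hence $|Y|\le C_\psi\ell$ and $\E\int_0^\ell|Z|^2dt\le C_\psi\ell^2$. Let $\zeta=(x,\psi(x),D\psi(x),D^2\psi(x))$. The drift of $Y$ differs from $-L^v_t(\zeta)$ by at most $C_\psi(|\hat x_t-x|+|Y_t|+|Z_t|)$. Therefore
\begin{equation}\label{short}
\hat y_0=\psi(x)+\E\int_0^\ell L^v_t(\zeta)\,dt+O(\ell^{3/2}),
\end{equation}
where the constant depends on $\psi$ only through its derivatives. Every sample path of $v$ is a pattern, and every pattern is a block control. So the infimum of the expectation is $e_\ell(\zeta)$. By (\ref{finite}),
\[
\ell^{-1}\big(\mathcal T\psi(x)-\psi(x)\big)=\mathbf H^{\mu}(\zeta)+O\big(\sqrt\ell+\eps/\ell\big).
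\]

\emph{Step 4: passage to the limit.} The scheme $w_i(t_k,\cdot)=\mathcal T^{N-k}\varphi$ is monotone, uniformly bounded, and consistent with (\ref{pde}). By the theorem of Barles and Souganidis \cite{BS}, its upper and lower relaxed limits are a subsolution and a supersolution. By (\ref{terminal}), both equal $\varphi$ at time $T$. It remains to check the comparison principle.

Each $L^\gamma_t$ is nondecreasing in $\Gamma$ and Lipschitz in $(y,p,\Gamma)$, with a uniform constant. Since $b,\sigma,G,f$ are Lipschitz, it also satisfies
\[
L^\gamma_t(x,y,k(x-x'),\Gamma)-L^\gamma_t(x',y,k(x-x'),\Gamma')\le C\big(k|x-x'|^2+|x-x'|\big)
\]
whenever $k>0$ and $e\cdot\Gamma e-e'\cdot\Gamma'e'\le3k|e-e'|^2$ for all $e,e'$. These properties survive averages, infima and limits, so $\mathbf H$ has them. After an exponential change of the unknown, they are the hypotheses of the parabolic comparison theorem on bounded domains \cite[Theorem 8.2]{CIL}. A subsolution remains one when $\theta e^{C(T-t)}\sqrt{1+|x|^2}$ is subtracted, for $C$ large and $\theta>0$. Applying the theorem on large balls and letting $\theta\to0$ gives comparison for bounded functions on $\R^n$. The two relaxed limits therefore coincide.
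\end{proof}

\subsection{Wide-band and fractional noises}

\begin{theorem}\label{explicit}
Assume (H1), (H2), (\ref{scalar}) and $\Delta\to0$. In each of the following cases, $V^\nu\to w(0,x_0)$, where $w$ solves (\ref{pde}).

i) For the wide-band noise of Remark \ref{wide}, $\mathbf H=\mathbf H^{\mu_0}$ with $\mu_0(dr)=\rho_0(r)dr$.

ii) For fractional Brownian motion with $H\downarrow1/2$,
\begin{equation}\label{mart}
\mathbf H(\zeta)=\inf\ \E\,\Phi\Big(\zeta;\ \sum_{k=0}^N\theta_k\pi_k,\ \pi_N\Big).
\end{equation}
The infimum is over all $N$, all deterministic weights $\theta_k\ge0$ of sum $1$, and all $\mathbb P(U)$-valued martingales $(\pi_k)_{k\le N}$.
\end{theorem}

\begin{proof}
We identify $\lim\mathbf H^\mu(\zeta)$ for fixed $\zeta$. This quantity is invariant under dilations of $\mu$, and Lipschitz in $\mu$ for the total variation norm. This proves i). In ii), it allows us to take $\mu(dr)=\alpha r^{\alpha-1}dr$ on $(0,1)$.

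\emph{Step 1.} We compare moving averages with dyadic conditional expectations, as in \cite{JKRW}. Let $I_j=(2^{-j-1},2^{-j}]$ and $\omega_j=\mu(I_j)\le\alpha$ for $j\ge0$. On $L^2(\R;E)$, let $P_j\psi(t)=\omega_j^{-1}\int_{I_j}\psi(t+r)\mu(dr)$. Let $Q_k$ be the mean over dyadic intervals of length $2^{-k}$, and let $D_k=Q_{k+1}-Q_k$, for $k\in\mathbb Z$. We claim that
\begin{equation}\label{orth}
\|(P_j-Q_j)D_k\|+\|D_k(P_j-Q_j)\|\le C2^{-|j-k|/2}.
\end{equation}
If $k\ge j$, then $Q_jD_k=D_kQ_j=0$. The kernel of $P_j$ has total variation at most $C2^j$, and $\|D_k\psi\|\le C\sup_{|s|\le2^{-k}}\|\psi(\cdot+s)-\psi\|$. So $D_kP_j$ and $D_kP_j^*$ have norm at most $C2^{j-k}$. If $k<j$, then $D_k\psi$ is constant on dyadic intervals of length $2^{-k-1}$. It is fixed by $Q_j$, and a translation by at most $2^{-j}$ changes it by at most $C2^{(k-j)/2}\|\psi\|$. This applies to both $P_j$ and $P_j^*$, and (\ref{orth}) follows.

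Hence $\|D_{k'}(P_j-Q_j)D_k\|\le C2^{-|j-k|/4-|j-k'|/4}$. The $D_k$ are orthogonal projections whose sum is the identity, so Schur's test gives
\[
\Big\|\sum_j\omega_j(P_j-Q_j)\Big\|\le C\alpha .
\]

\emph{Step 2.} For a pattern $\gamma$, let $\pi^{(j)}_t$ be the mean of $\delta_\gamma$ over the dyadic interval of length $2^{-j}$ containing $t$. Let $\ell$ be an integer, and apply Step 1 to the functions $c_1(\gamma),\dots,c_d(\gamma)$ restricted to $[0,\ell]$. The function $\Phi$ depends on $q$ only through the $c_j(q)$, in a Lipschitz way. By Lemma \ref{area} and the bound $\Lambda\le2\pi\alpha$, we obtain, uniformly in $\gamma$,
\begin{equation}\label{dyadic}
\frac1\ell\int_0^\ell L^\gamma_t(\zeta)\,dt=\frac1\ell\int_0^\ell\Phi\Big(\zeta;\sum_j\omega_j\pi^{(j)}_t,\ \delta_{\gamma_t}\Big)dt+O(\alpha+1/\ell).
\end{equation}
When $t$ is uniform on $[0,\ell]$, the sequence $(\pi^{(0)},\dots,\pi^{(N-1)},\delta_\gamma)$ is a martingale. Give it the weights $\omega_0,\dots,\omega_{N-1},\sum_{j\ge N}\omega_j$, and let $N\to\infty$. This shows that $\mathbf H^\mu(\zeta)$ is at least the right side of (\ref{mart}) minus $O(\alpha)$.

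\emph{Step 3.} Conversely, fix $(\pi_k)$ and $(\theta_k)$. Let $\mathbf a$ be a random action whose conditional law given $\pi_0,\dots,\pi_N$ is $\pi_N$. Project $\mathbf a$ on a finite net. Replace $\pi_k$ by the conditional law of $\mathbf a$ given fine finite discretizations of $\pi_0,\dots,\pi_k$. This produces a finite probability tree with $N+2$ branchings, the last of which chooses $\mathbf a$. Round its transition probabilities to multiples of $2^{-n_0}$. These operations change the expectation in (\ref{mart}) as little as we wish.

Since $\sup_j\omega_j\to0$, there are integers $0=j_0<\dots<j_{N+1}$, with gaps larger than $n_0$, such that $\sum_{j<j_k}\omega_j\to\theta_0+\dots+\theta_{k-1}$ as $\alpha\to0$. For $k=0,\dots,N+1$, realize the $k$-th branching by the binary digits of $t$ of ranks $j_k+1,\dots,j_k+n_0$. Let $\gamma_t$ be the resulting action. This pattern has period $1$, and $\pi^{(j)}=\pi_k$ for $j_k+n_0\le j\le j_{k+1}$. Thus $\sum_j\omega_j\pi^{(j)}-\sum_k\theta_k\pi_k\to0$ uniformly. As $\Phi$ is affine in its last argument, (\ref{dyadic}) gives the opposite inequality.
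\end{proof}

\begin{remark}\normalfont
Assumption (H3) cannot be omitted from Corollary \ref{fbm}. Take $n=d=1$, $U=\{0,1\}$, $b=0$, $\sigma=a$ and $f=(z-a)\chi(z)$, where $\chi\in C_c^\infty$ and $\chi(z)=z$ on $[0,1]$. At $p=1$ and $\Gamma=0$, we have $\Phi(\zeta;q,q)=0$ for all $q$. But $\pi_0=\frac12(\delta_0+\delta_1)$ and $\pi_1=\delta_{\mathbf a}$, with equal weights, give $-1/16$ in (\ref{mart}). Let $\varphi\in C_b^3$ equal $x$ near $x_0$. The computation of (\ref{short}) on $[0,T]$ gives $\lim V^\nu\le\mathcal V-T/16+CT^{3/2}$, with $C$ independent of $T\le1$. This is less than $\mathcal V$ for small $T$.
\end{remark}

\section{Optimality conditions for strict controls}

We return to the general cost (\ref{cost}). We assume (H1)--(H3), and that $b,f,l,\varphi,g,h$ have jointly continuous derivatives in $(x,y,z)$. Fix noises with $\Delta_i\to0$.

Let $u$ be a $U$-valued $(\F_t)$-progressive process. By Theorem \ref{suf} i), its trajectory and its cost $\mathcal J(\delta_u)$ can be approached under these noises. We call $u$ \emph{asymptotically optimal} if $V^{\nu_i}\to\mathcal J(\delta_u)$. In particular, if the values converge to that of the Brownian strict problem, every optimal control of that problem is asymptotically optimal.

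Define
\[
\mathcal H(x,y,z,q,k,p,P)=l(x,y,z,q)+k\cdot f(x,y,z,q)+p\cdot b^S(x,q)+\langle P,\sigma(x,q)\rangle .
\]
Along the trajectory $(x,y,z)$ of (\ref{relaxed}) controlled by $\delta_u$, the adjoint equations are
\begin{equation}\label{adjoint}
\left\{
\begin{array}{ll}
dk_t=\mathcal H_y\,dt+\mathcal H_z\,dW_t, & k_0=h_y(y_0),\\
dp_t=-\mathcal H_x\,dt+P_t\,dW_t, & p_T=g_x(x_T)+\varphi_x(x_T)^{\top}k_T.
\end{array}
\right.
\end{equation}
They are linear with bounded coefficients, and the first does not involve $(p,P)$. So they have a unique square integrable solution.

\begin{theorem}[Necessary optimality conditions for strict controls]\label{mp}
Under the assumptions of this section, let $u$ be asymptotically optimal. Then $\delta_u$ minimizes $\mathcal J$ over $\mathcal R$. Moreover, for almost every $t$, almost surely, $u_t$ minimizes over $a\in U$ the function
\begin{align*}
H_t(a)={}&l(x_t,y_t,z_t,a)+k_t\cdot f(x_t,y_t,z_t,a)+p_t\cdot b(x_t,a)+\langle P_t,\sigma(x_t,a)\rangle\\
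&+\tfrac12\sum_jp_t\cdot\big(D\sigma_j(x_t,a)\sigma_j(x_t,u_t)+D\sigma_j(x_t,u_t)\sigma_j(x_t,a)\big).
\end{align*}
If $\Lambda_i\to0$ or the system is commutative, then $u$ is asymptotically optimal if and only if $\delta_u$ minimizes $\mathcal J$ over $\mathcal R$.
\end{theorem}

\begin{proof}
By Theorem \ref{suf} i), $\mathcal J(\delta_u)=\lim V^{\nu_i}\le\mathcal V$. The last assertion follows from Theorem \ref{suf} iii).

We can now use the convex perturbation of \cite{P93} and \cite[Section 3]{B}. For $q\in\mathcal R$, let $q^\theta=\delta_u+\theta(q-\delta_u)$. A dot denotes the derivative of a coefficient at $\theta=0$, with the state frozen. The coefficients are polynomials of degree at most two in $\theta$, with bounded continuous derivatives in the state. By Gronwall's lemma, (\ref{bsde}) and dominated convergence, the difference quotients of the trajectory converge in $L^2$ to the solution of
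\[
\left\{
\begin{array}{ll}
d\tilde x=(b^S_x\tilde x+\dot b^S)\,dt+(\sigma_x\tilde x+\dot\sigma)\,dW, & \tilde x_0=0,\\
d\tilde y=-(f_x\tilde x+f_y\tilde y+f_z\tilde z+\dot f)\,dt+\tilde z\,dW, & \tilde y_T=\varphi_x(x_T)\tilde x_T.
\end{array}
\right.
\]
It\^o's formula for $p\cdot\tilde x-k\cdot\tilde y$ gives
\[
\E\big[g_x\cdot\tilde x_T+h_y\cdot\tilde y_0\big]+\E\int_0^T(l_x\tilde x+l_y\tilde y+l_z\tilde z)\,dt
=\E\int_0^T\big(p\cdot\dot b^S+\langle P,\dot\sigma\rangle+k\cdot\dot f\big)dt .
\]
Adding $\E\int_0^T\dot l\,dt$, we obtain
\[
0\le\frac{d}{d\theta}\mathcal J(q^\theta)\Big|_{\theta=0^+}=\E\int_0^T\Big(\int_UH_t(a)\,q_t(da)-H_t(u_t)\Big)dt .
\]
Fix $a\in U$. Take $q=\delta_a$ on the progressive set $\{H_t(a)<H_t(u_t)\}$ and $q=\delta_u$ elsewhere. The inequality shows that this set is negligible. We let $a$ run through a countable dense subset of $U$ and conclude by continuity.
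\end{proof}

\begin{remark}\normalfont
The last line of $H_t$ comes from the Stratonovich correction. When $\sigma$ does not depend on $x$, it vanishes, and Theorem \ref{mp} gives exactly the inequality stated in \cite[Theorem 19]{B}. That inequality is thus a necessary condition for a Brownian optimal control to remain optimal in the limit of coloured noises.
\end{remark}

\end{document}
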